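# Long queues in the convergent phase of the exclusive queueing process

Claude

*Autonomous unpublished manuscript*

**Abstract.** No closed form is known for the stationary state of the exclusive queueing process (EQP) with backward-sequential update and stochastic hopping. We ask how unlikely a long queue is in this state, and how densely such a queue is packed. For hopping and service probabilities $p,\beta\in(0,1)$ and arrival probability $\alpha>0$ strictly below the critical value, we prove exact formulas for the exponential decay rates of the density profile and of the distributions of the length and the number of customers. They divide the convergent phase into three subphases. The rate for the length changes form on the curve $\beta=p(1-\alpha)/(2-p-p\alpha)$, whereas for the parallel and continuous-time updates the change occurs at a fixed $\beta$. We also prove that a queue conditioned to have a large length can be coupled to an independent Bernoulli sequence so that they differ on a vanishing fraction of the sites. For fast service its density is $(1+\alpha)/2$, which is below the maximal-current density.

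## 1 Introduction

A stable M/M/1 queue has a geometrically distributed length, and the ratio of this distribution determines how much waiting room is needed. Pedestrians, however, do not close gaps instantly. The space taken by their queue is therefore not determined by their number.

The exclusive queueing process (EQP) [1, 2] models this by a totally asymmetric simple exclusion process (TASEP) of variable length. A configuration $\tau$ assigns $\tau(j)\in\{0,1\}$ to each site $j\ge1$, and the server is at site 1. We write $N$ for the number of customers and $L$ for the position of the last one, with $L=0$ in the empty state $\emptyset$. One step of the backward-sequential update [5] has three parts:

1. With probability $\alpha$ a customer is placed on site $L+1$.
2. A customer on site 1 leaves with probability $\beta$.
3. For $j=1,2,\dots$ in turn, a customer on site $j+1$ hops to site $j$ with probability $p$, provided that site $j$ is empty at that moment.

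For the continuous-time and parallel updates, the stationary states have matrix product forms [1, 3]. Arita and Schadschneider divided the convergent phase into a high-density and a maximal-current part according to the outflow of a draining queue [4, 5]. In discrete time the dividing line is $\beta=\beta_c=1-\sqrt{1-p}$. In [5] they classified the density profiles of the divergent phase and found similar phase diagrams for all three updates. Their simulations showed a dependence on the update on the critical line [5, 6]. For the backward EQP with $p<1$, the review [7] reports no exact stationary state, and the convergent region is located there by simulation.

We consider the rare long queues that the stationary backward EQP produces by itself. Do they resemble a long queue that is prepared by hand and then drains? For $\beta>\beta_c$ they do not. Under the assumptions $0<p,\beta<1$ and $0<\alpha<\alpha_c$, we prove that their density tends to

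$$\rho_L=\max\Big\{\frac{p-\beta}{p(1-\beta)},\ \frac{1+\alpha}{2}\Big\},$$

and that the stationary density at site $\ell$ is $r_L^{\ell+o(\ell)}$, where

$$r_L=\frac{\alpha(1-p)}{p(1-\rho_L)(\rho_L-\alpha)}.$$

The main tools have known sources. Lemma 2 is a half-line form of an identity of Rains [9] and of Emrah, Janjigian and Seppäläinen [10]. The bulk parts of Lemmas 3 and 4 restate upper-tail large deviations of last passage percolation [11, 12]; we include short proofs in the spirit of [11]. Balancing exponential moments of arrivals and services is standard for ordinary queues [13]. What is new is the solution of the problem with a server and a moving end, and the structure of the conditioned queue.

Section 2 recalls the solvable updates and represents the backward EQP by paths. In Section 3 we derive the decay rates and the subphases. Section 4 treats the interior of a long queue, and Section 5 contains our conclusions.

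## 2 Update rules

### 2.1 Parallel and continuous-time updates

The exact solutions [3, 1] give the following exponential decay factors for the distribution of $L$:

$$r_L^{\parallel}=\frac{\alpha}{1-\alpha}\times\begin{cases}\dfrac{p(1-\beta)}{\beta(p-\beta)}&(\beta\le\beta_c),\\[2mm] p/\beta_c^2&(\beta>\beta_c),\end{cases}\qquad r_L^{\rm cont}=\alpha\times\begin{cases}\dfrac{p}{\beta(p-\beta)}&(\beta\le p/2),\\[2mm] 4/p&(\beta>p/2).\end{cases}\tag{1}$$

In both cases $\alpha$ enters only through a fugacity. The value of $\beta$ at which the formula changes is therefore independent of $\alpha$. We use (1) only for comparison.

### 2.2 Backward sequential update

From now on $0<p,\beta<1$ and $q=1-p$. Set

$$b(\rho)=\frac{p(1-\rho)}{1-p\rho},\qquad J(\rho)=\rho\,b(\rho),\qquad \rho_\beta=\frac{p-\beta}{p(1-\beta)},\qquad \rho_{\rm MC}=\frac1{1+\sqrt q}.$$

The current-density relation $J$ [8] is strictly concave and has its maximum at $\rho_{\rm MC}$. The function $b$ is decreasing, and for $u\in(0,1)$ we have $b(u)\le\beta$ if and only if $u\ge\rho_\beta$. The number $\rho_\beta$ may be negative. The critical value found in [5] is

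$$\alpha_c=J(\max\{\rho_\beta,\rho_{\rm MC}\}).$$

We construct the process from independent Bernoulli variables. In step $t$, service is permitted if $\xi_t(0)=1$, which has probability $\beta$. A hop from $x+1$ to $x\ge1$ is permitted if $\xi_t(x)=1$, which has probability $p$. The number of arrivals in steps $1,\dots,t$ is $A_t$.

By the *half-line TASEP* we mean the same dynamics without arrivals, started from any finite or infinite configuration $\eta_0$. Its height $h_t(x)$, $x\ge0$, is the number of particles served by time $t$ plus the number on sites $1,\dots,x$. The update rule is equivalent to

$$h_t(x)=\min\{h_{t-1}(x)+\xi_t(x),\ h_{t-1}(x+1),\ h_t(x-1)+1\},\tag{2}$$

where the last entry is absent for $x=0$.

Accordingly, consider the directed graph on the vertices $(x,t)$, $x,t\ge0$, with the following edges.

| Edge | Cost |
|---|---|
| vertical, $(x,t-1)\to(x,t)$ | $\xi_t(x)$ |
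| diagonal, $(x+1,t-1)\to(x,t)$ | $0$ |
| horizontal, $(x-1,t)\to(x,t)$ | $1$ |

Let $d(y,s;x,t)$ be the least cost of a path from $(y,s)$ to $(x,t)$, or $\infty$ if there is none. Iterating (2) gives

$$h_t(x)=\min_{y\ge0}\{h_0(y)+d(y,0;x,t)\}.\tag{3}$$

The function $d_t(x):=d(0,0;x,t)$ is the height of the half-line TASEP started from the full configuration. Its increments in $x$ are thus 0 or 1.

We write $W_n(z)$ for the least cost from $(0,0)$ to $(z,n)$ in the analogous graph on $\mathbb Z$, where all $\xi$ have mean $p$. A path starting at $y>n$ cannot reach $x=0$ in $n$ steps. Hence for $y>n$ the variable $d(y,s;y+z,s+n)$ has the law of $W_n(z)$.

Start the EQP $\tau_t$ from $\emptyset$ and define its height $H_t(x)$ in the same way. Then $H_t(x)<A_t$ if and only if $x<L_t$. Let $B_t$ be the event that the queue is nonempty at all times $1,\dots,t$.

**Lemma 1.**

(a) On $B_t$ we have $H_t(x)\ge d_t(x)$ for $0\le x\le L_t$.

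(b) Consider a path from $(0,0)$ to $(x,t)$ whose first edge is vertical. Suppose that its accumulated cost at each vertex $(y,s)$ with $s\ge1$ is less than $A_s$. Then $B_t$ occurs, $L_t>x$, and $N_t$ is at least $A_t$ minus the total cost.

(c) Every half-line TASEP driven by the same $\xi$ satisfies $\eta_t(j)\le\tau_t(j)$ for $j\le L_t$.

*Proof.* Let $L'$ be the length just after the arrival part of step $t$.

(a) We use induction on $t$. An arrival occupies the new site, and $d_{t-1}$ has increments at most 1. The inequality therefore holds up to $L'$ after the arrival. By (2) and induction on $x$, it holds at time $t$ for $x<L'$. If $L_t=L'$, then $L'\ge1$ and $H_t(L')=H_t(L'-1)+1\ge d_t(L')$.

(b) We show along the path that $H_s(y)$ is at most the accumulated cost. If this holds at $(y,s)$, then either $(y,s)=(0,0)$ or $y<L_s$. In both cases the next arrival does not change the height at $y$. Equation (2) then carries the inequality across the next edge. The conclusions follow, since $N_t=A_t-H_t(0)\ge A_t-H_t(x)$.

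(c) By induction the order holds on sites $1,\dots,L'$ after the arrival. The service and each attempted hop among these sites preserve the coordinatewise order. The remaining hops can affect only site $L'$ among them. That site is either still occupied in $\tau_t$ or beyond $L_t$. ∎

### 2.3 A tilted product measure

For two densities $0<u<w<1$ define

$$\theta=\frac{w(1-u)}{u(1-w)}>1,\qquad m=\frac{1-w}{1-u}<1,\qquad \kappa=\frac{1-pw}{1-pu},$$

$$v=\frac{J(u)-J(w)}{w-u}=\frac{q}{(1-pu)(1-pw)}-1,\qquad c=J(u)+uv=J(w)+wv.$$

We denote the Bernoulli product measure of density $u$ by $\nu_u$.

**Lemma 2.** Let $\hat\eta_t$ be the half-line TASEP with service probability $b(u)$ and initial law $\nu_w$, and let $\hat h_t$ be its height. For all $t,\ell\ge0$ and $S\subset\{0,1\}^\ell$,

$$\mathbb E\big[\theta^{-\hat h_t(\ell)};\ \hat\eta_t|_{[1,\ell]}\in S\big]=\kappa^t m^\ell\,\nu_u(S).\tag{4}$$

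*Proof.* Start from $\nu_w$ and give each departure the weight $\theta^{-1}$. After the service attempt, the states "empty" and "occupied" of site 1 have the weights

$$1-w+\frac{w\,b(u)}\theta=\frac{1-w}{1-pu},\qquad w(1-b(u))=\frac{qw}{1-pu}.$$

Their sum is $\kappa$, and their ratio is $(1-w):qw$.

Suppose that site $x$ has this ratio and that site $x+1$ is an independent Bernoulli($w$) variable. The states $00,01,10,11$ of the pair $(x,x+1)$ have weights proportional to

$$(1-w)^2,\quad w(1-w),\quad qw(1-w),\quad qw^2 .$$

The attempted hop interchanges the two middle weights, so the two sites exchange their laws and remain independent. A full sweep therefore maps $\nu_w$ to $\kappa\nu_w$.

After $t$ steps, the law weighted by $\theta^{-\hat h_t(0)}$ is $\kappa^t\nu_w$. An additional weight $\theta^{-1}$ for each particle on sites $1,\dots,\ell$ turns each of these factors into $m$ times Bernoulli($u$). ∎

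If $u\ge\rho_\beta$, we can couple the slower server $b(u)$ below the server $\beta$. Then (3) gives $\hat h_t(x)\le\hat h_0(y)+d(y,0;x,t)$, and the two summands are independent. By (4),

$$\mathbb E\,\theta^{-d(y,s;x,t)}\le\kappa^{t-s}m^{x-y}\quad(u\ge\rho_\beta),\qquad\quad \mathbb E\,\theta^{-W_n(z)}\le\kappa^nm^z\quad(\text{all }u).\tag{5}$$

The second bound needs no condition on $u$ because the law of $W_n$ does not involve the server.

**Lemma 3.** Fix $0<u<w<1$. There is $\delta>0$ such that, with $\psi_n(\Delta)=\exp(-\delta\min\{\Delta,\Delta^2/n\})$, the following hold for all $n\ge1$ and all $x,k$.

(a) $\mathbb P(W_n(x)=k)\le\kappa^nm^x\theta^k\,\psi_n(|x-vn|+|k-cn|)$. If $u>\rho_\beta$, the same bound holds for $d_n(x)$.

(b) If $u=\rho_\beta$, then $\mathbb P(d_n(0)=k)\le\kappa^n\theta^k\,\psi_n(|k-J(w)n|)$.

*Proof.* The map $(u,w)\mapsto(m,\theta)$ has the smooth inverse $u=(1-m)/(m(\theta-1))$, $w=m\theta u$. Differentiation in $u$ and in $w$ verifies that

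$$\mathrm d\log\kappa=-v\,\mathrm d\log m-c\,\mathrm d\log\theta .$$

Apply (5) and Markov's inequality with the parameters $me^{\pm\lambda}$ and $\theta e^{\pm\lambda}$, where $0\le\lambda\le\lambda_0$ and $\lambda_0$ is small. Put $\Delta=|x-vn|+|k-cn|$. For suitable signs we obtain the bound $\kappa^nm^x\theta^k e^{-\lambda\Delta+C\lambda^2n}$. The choice $\lambda=\min\{\lambda_0,\Delta/(2Cn)\}$ proves (a).

For (b) we vary only $w$, and use that $\mathrm d\log\kappa=-J(w)\,\mathrm d\log\theta$ at fixed $u$. ∎

**Lemma 4.** Fix $0<u<w<1$ and $\varepsilon>0$.

(a) For every large $n$ there are integers $z,k$ with $|z-vn|+|k-cn|\le\varepsilon n$ and
$$\mathbb P(W_n(z)=k)\ge e^{-\varepsilon n}\kappa^nm^z\theta^k .$$

(b) Suppose that $u=\rho_\beta$ and $v>0$. For arbitrarily large $n$ there is an integer $k$ with $|k-J(w)n|\le\varepsilon n$ and
$$\mathbb P(d_n(0)=k)\ge e^{-\varepsilon n}\kappa^n\theta^k .$$

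*Proof.* In this proof the service probability is $b(u)$. This is irrelevant for (a), and $b(u)=\beta$ in (b). Equations (3) and (4) give

$$\kappa^nm^x\le\sum_{y\ge0}m^y\,\mathbb E\,\theta^{-d(y,0;x,n)}.\tag{6}$$

(a) Let $x\to\infty$ at fixed $n$. Each term with $y\le n$ is at most $\theta^{n-x}$, which is $o(m^x)$ because $m\theta=w/u>1$. Hence

$$\sum_{z,k}\kappa^{-n}m^{-z}\theta^{-k}\,\mathbb P(W_n(z)=k)\ge1 .$$

By Lemma 3(a), the pairs with $|z-vn|+|k-cn|>\varepsilon n$ contribute $o(1)$ in total. Only $O(n^2)$ pairs remain, so one of them contributes at least $e^{-\varepsilon n}$.

(b) Put $Z_n=\kappa^{-n}\mathbb E\,\theta^{-d_n(0)}$, so that $Z_n\le1$ by (5). Take $x=0$ in (6), and split each path from $y\ge1$ at its first vertex of the form $(0,s)$. The first part uses no service variables, so its least cost stochastically dominates $W_s(-y)$. It is also independent of $d(0,s;0,n)$. Therefore

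$$1\le Z_n+\sum_{s=1}^nf_sZ_{n-s},\qquad f_s=\kappa^{-s}\sum_{y=1}^sm^y\,\mathbb E\,\theta^{-W_s(-y)}.$$

Since $v>0$, Lemma 3(a) shows that $f_s$ decays exponentially. If $Z_n$ tended to 0, so would the right-hand side. Thus $\limsup Z_n>0$, and we conclude as in (a), now using Lemma 3(b). ∎

## 3 Subphases in the convergent phase

Define two densities and two decay factors by

$$\rho_L=\max\Big\{\rho_\beta,\frac{1+\alpha}2\Big\},\qquad r_L=\frac{\alpha q}{p(1-\rho_L)(\rho_L-\alpha)},$$

$$\rho_N=\max\Big\{\rho_\beta,\sqrt{\frac\alpha p}\Big\},\qquad r_N=\frac{\alpha q\rho_N}{(1-\rho_N)(p\rho_N-\alpha)}.$$

**Theorem 1.** Let $0<p,\beta<1$ and $0<\alpha<\alpha_c$. The backward EQP has a unique stationary state $\pi$, and $r_L,r_N\in(0,1)$. As $\ell\to\infty$, each of

$$\pi(\tau(\ell)=1),\qquad \pi(L=\ell),\qquad \pi(L\ge\ell)$$

is $r_L^{\ell+o(\ell)}$. Each of $\pi(N=\ell)$ and $\pi(N\ge\ell)$ is $r_N^{\ell+o(\ell)}$.

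The two maxima change branch on the curves

$$\beta_L(\alpha)=\frac{p(1-\alpha)}{2-p-p\alpha},\qquad \beta_N(\alpha)=\frac{p-\sqrt{\alpha p}}{1-\sqrt{\alpha p}}.$$

By (7) below, $\beta_c<\beta_L<\beta_N<p$. At $\alpha=0$ the curves start from $p/(2-p)$ and $p$. They meet at the corner $(\alpha,\beta)=(J(\rho_{\rm MC}),\beta_c)$ of the critical line. We obtain three subphases.

| Subphase | Range | $\rho_L$ | $r_L$ | $r_N$ |
|---|---|---|---|---|
| C-I | $\beta\le\beta_L$ | $\rho_\beta$ | $\dfrac{\alpha(1-\beta)}{\beta(\rho_\beta-\alpha)}$ | $\dfrac{\alpha(p-\beta)}{\beta(p\rho_\beta-\alpha)}$ |
| C-II | $\beta_L<\beta\le\beta_N$ | $\dfrac{1+\alpha}2$ | $\dfrac{4\alpha q}{p(1-\alpha)^2}$ | $\dfrac{\alpha(p-\beta)}{\beta(p\rho_\beta-\alpha)}$ |
| C-III | $\beta>\beta_N$ | $\dfrac{1+\alpha}2$ | $\dfrac{4\alpha q}{p(1-\alpha)^2}$ | $\dfrac{\alpha q}{(\sqrt p-\sqrt\alpha)^2}$ |

In C-II a faster server improves the decay rate for the number of customers, but no longer that for the length. The second derivative of $r_L$ in $\beta$ jumps at $\beta_L$, and that of $r_N$ jumps at $\beta_N$. Both factors are analytic across $\beta=\beta_c$.

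### 3.1 Choice of the densities

The density $\rho_{\rm MC}$ is the smaller root of $1-2u+pu^2$, and

$$\alpha<J(\rho_{\rm MC})=p\rho_{\rm MC}^2=2\rho_{\rm MC}-1 .$$

Thus $u_0=\sqrt{\alpha/p}$ lies below $\rho_{\rm MC}$ and satisfies $1-2u_0+pu_0^2>0$. It follows that

$$\sqrt{\alpha/p}<\frac{1+\alpha}2<\rho_{\rm MC}.\tag{7}$$

Moreover $J(u_0)-\alpha=pu_0(1-2u_0+pu_0^2)/(1-pu_0)>0$. By concavity, $J>\alpha$ on the interval $[u_0,\max\{\rho_\beta,\rho_{\rm MC}\}]$, which contains both $\rho_L$ and $\rho_N$.

Let $u$ be one of these two densities. We have $\mathbb E\,\theta^{A_t}=(1-\alpha+\alpha\theta)^t$, and

$$\varphi:=\kappa(1-\alpha+\alpha\theta)=1-\kappa(\theta-1)\big(u\,b(w)-\alpha\big).\tag{8}$$

Since $u\,b(u)>\alpha$, there is a unique $w_u\in(u,1)$ with $u\,b(w_u)=\alpha$, namely $w_u=(pu-\alpha)/(p(u-\alpha))$. We have $\varphi<1$ for $u<w<w_u$. At $w=w_u$, substitution gives

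$$\varphi=1,\qquad m=\frac{\alpha q}{p(1-u)(u-\alpha)},\qquad \theta=\frac{(1-u)(pu-\alpha)}{\alpha qu},\qquad v=\frac{pu^2-\alpha}{u(1-pu)}.\tag{9}$$

Hence $r_L=m<1$ for $u=\rho_L$, and $r_N=1/\theta<1$ for $u=\rho_N$.

### 3.2 Upper bounds

Lemma 1(a), (5) and the independence of $A$ and $\xi$ give

$$\mathbb P(B_t,\,L_t\ge\ell)\le\mathbb P(d_t(\ell)\le A_t)\le\varphi^tm^\ell,\tag{10}$$

$$\mathbb P(B_t,\,N_t\ge\ell)\le\mathbb P(d_t(0)\le A_t-\ell)\le\varphi^t\theta^{-\ell}.$$

Taking $\ell=0$ and $u<w<w_u$ shows that $\sum_t\mathbb P(B_t)<\infty$. Thus $\emptyset$ is positive recurrent. It is accessible from every state, so $\pi$ exists and is unique. For every set $S$ of nonempty configurations,

$$\pi(S)=\pi(\emptyset)\sum_{t\ge1}\mathbb P(B_t,\ \tau_t\in S).\tag{11}$$

Now take $w=w_u-1/\ell$ with $\ell$ large. By (8), $1-\varphi$ is of order $1/\ell$, while $m$ and $\theta$ differ from their values in (9) by $O(1/\ell)$. Summing over $t$ gives

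$$\pi(L\ge\ell)\le C\ell\,r_L^\ell,\qquad \pi(N\ge\ell)\le C\ell\,r_N^\ell .\tag{12}$$

### 3.3 Lower bounds

Take $w=w_u$ and put $a=\alpha\theta\kappa=w\,b(u)\in(0,1)$. Since $\varphi=1$,

$$\mathbb P(A_n=j)=\kappa^{-n}\theta^{-j}\binom nja^j(1-a)^{n-j}.\tag{13}$$

We need the two quantities

$$g_1=a-J(w)=w\,(b(u)-b(w))>0,\qquad g_2=a-c=g_1-wv=\frac{pw(1+\alpha-2u)}{1-pu}.\tag{14}$$

Fix a small $\varepsilon>0$. Below, $\ell$ is large depending on $\varepsilon$, and the constants in $O(\cdot)$ do not depend on $\varepsilon$.

A *block* is an interval of $n$ time steps in which we require exactly $\lfloor an\rfloor$ arrivals and a path of displacement $z$ and cost $k$ from a prescribed site. Its *gain* is $g=\lfloor an\rfloor-k$. We use two kinds, each with its own fixed large $n$.

- A *bulk block* starts at a site beyond $n$, with $z,k$ from Lemma 4(a). It has $z=(v+O(\varepsilon))n$ and $g=(g_2+O(\varepsilon))n$.
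- A *server block* starts and ends at $x=0$, with $k$ from Lemma 4(b). It has $z=0$ and $g=(g_1+O(\varepsilon))n$. It is available when $u=\rho_\beta$ and $v>0$.

By Lemma 4 and (13), each block has probability at least

$$e^{-2\varepsilon n}m^z\theta^{-g}.\tag{15}$$

Blocks in disjoint time intervals are independent. Let $M=\lceil K\varepsilon\ell\rceil$, where $K$ is a large constant independent of $\varepsilon$. We build a path in four stages.

1. Require an arrival and $\xi_s(0)=0$ in each of the first $2M$ steps, and follow the vertical edges at $x=0$. This has probability $(\alpha(1-\beta))^{2M}$.
2. Append server blocks.
3. Append $M$ horizontal edges.
4. Append bulk blocks.

*The length.* Let $u=\rho_L$. Then $v>0$ by (7) and (9), and $g_2\le0$ by (14). We use $\lceil\ell/z\rceil$ bulk blocks, whose total duration is $\ell/v+O(\varepsilon\ell)$. If $g_2=0$, we use no server blocks. If $g_2<0$, then $u=\rho_\beta$, and we use server blocks of total duration $|g_2|\ell/(vg_1)$, rounded to a whole number of blocks.

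With these choices, every partial sum of the gains is at least $-O(\varepsilon\ell)$, and the total gain is $O(\varepsilon\ell)$. Inside a block, the excess of arrivals over accumulated cost falls at most $k$ below its value at the start of the block. Stages 1 and 3 leave a reserve of at least $M$. For $K$ large, the path therefore satisfies the hypothesis of Lemma 1(b), and it ends beyond site $\ell$.

By (15), the construction has probability at least $e^{-O(\varepsilon\ell)}r_L^\ell$. The length grows by at most one per step, so it takes the value $\ell$ before the queue empties. Equation (11) gives

$$\pi(L=\ell)\ge e^{-O(\varepsilon\ell)}r_L^\ell .$$

*The number of customers.* Let $u=\rho_N$. If $u>\sqrt{\alpha/p}$, then $u=\rho_\beta$ and $v>0$, and we use only server blocks. If $u=\sqrt{\alpha/p}$, then $v=0$ and $g_2=g_1>0$, and we use only bulk blocks.

In either case the gain $g$ of a block is positive, and we take $\lceil\ell/g\rceil$ blocks. Their total duration is $O(\ell)$ and their total displacement is $O(\varepsilon\ell)$. For $K$ large, every bulk block thus starts beyond site $n$. Lemma 1(b) gives $N_t\ge\ell$ at the final time. By (15) the construction has probability at least $e^{-O(\varepsilon\ell)}\theta^{-\ell}$. Since $N$ also grows by at most one per step,

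$$\pi(N=\ell)\ge e^{-O(\varepsilon\ell)}r_N^\ell .$$

Let $\varepsilon\to0$ and combine these bounds with (12). Together with $\pi(L=\ell)\le\pi(\tau(\ell)=1)\le\pi(L\ge\ell)$, this proves Theorem 1. ∎

### 3.4 Limits and special cases

- **Deterministic hopping.** As $p\to1$ with $\alpha<\beta$ fixed, only C-I survives. Both decay factors tend to $\alpha(1-\beta)/(\beta(1-\alpha))$, the value for the discrete M/M/1 queue [5].
- **Continuous time.** Multiply $\alpha,\beta,p$ by a time step that tends to 0. Then $(1+\alpha)/2\to1/2$, the curve $\beta_L$ becomes the line $\beta=p/2$, and $r_L$ tends to $r_L^{\rm cont}$ in (1).
- **The critical line.** As $\alpha\uparrow\alpha_c$, both factors tend to 1. The density $\rho_L$ tends to $\max\{\rho_\beta,\rho_{\rm MC}\}$, the density of a draining queue in [5].

## 4 Inside a long queue

So far $\rho_L$ has been a parameter in an estimate. We now show that it is the density of a long queue.

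**Theorem 2.** Let $0<p,\beta<1$ and $0<\alpha<\alpha_c$. For each $\ell$, a configuration $\tau$ with law $\pi(\,\cdot\mid L=\ell)$ can be coupled to independent Bernoulli($\rho_L$) variables $\zeta(1),\dots,\zeta(\ell)$ so that

$$\frac1\ell\,\mathbb E\,\#\{j\le\ell:\tau(j)\ne\zeta(j)\}\longrightarrow0\qquad(\ell\to\infty).$$

In particular the macroscopic profile is a single plateau of height $\rho_L$, and every fixed pattern has its Bernoulli frequency in the limit. For example, take $(\alpha,\beta,p)=(0.2,0.8,0.84)$. A long stationary queue has density $0.6$, whereas the draining density is $\rho_{\rm MC}=5/7$.

### 4.1 Comparison with a product measure

Put $u=\rho_L$ and $E_t=B_t\cap\{L_t=\ell\}$. Let $\mathbb P_\ell$ be the law of the pair consisting of a time $t$ and a realization, which assigns to a family of events $(G_t)$ the probability

$$\sum_t\mathbb P(E_t\cap G_t)\Big/\sum_t\mathbb P(E_t).$$

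By (11), $\tau_t$ has the law $\pi(\,\cdot\mid L=\ell)$ under $\mathbb P_\ell$. By Theorem 1, the denominator is $r_L^\ell e^{o(\ell)}$. We call $(G_t)$ *negligible* if the numerator is at most $r_L^\ell e^{-\delta\ell}$ for some $\delta>0$ and all large $\ell$. A negligible family has $\mathbb P_\ell$-probability tending to 0.

Take $w=w_u-1/\ell$. Start two half-line TASEPs from the same sample of $\nu_w$, independent of $A$ and $\xi$. The first, $(\eta,h)$, is driven by $\xi$. The second, $(\hat\eta,\hat h)$, uses the same hopping variables, and service variables of mean $b(u)$ coupled below $\xi_t(0)$.

The sweep preserves order, so $\eta_t\le\hat\eta_t$. On $E_t$, Lemma 1 and (3) also give $\eta_t\le\tau_t$ on $[1,\ell]$ and

$$\hat h_t\le h_t\le d_t\le H_t\ \text{ on }[0,\ell],\qquad H_t(\ell)=A_t .$$

Summing the nonnegative differences $\tau_t-\eta_t$ and $\hat\eta_t-\eta_t$, we obtain

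$$\sum_{j=1}^\ell|\tau_t(j)-\hat\eta_t(j)|\le\big[A_t-\hat h_t(\ell)\big]+\big[h_t(0)-\hat h_t(0)\big].\tag{16}$$

Lemma 2 and the summation used for (12) give, for $i\ge0$,

$$\sum_t\mathbb P\big(A_t-\hat h_t(\ell)\ge i,\ \hat\eta_t|_{[1,\ell]}\in S\big)\le C\ell\,r_L^\ell\,\theta^{-i}\,\nu_u(S).\tag{17}$$

Taking $i=\varepsilon\ell$ shows that the first bracket in (16) is $o(\ell)$ in $\mathbb P_\ell$-probability. Taking $i=0$ shows that the $\mathbb P_\ell$-law of $\hat\eta_t|_{[1,\ell]}$ is at most $e^{o(\ell)}\nu_u$. Its relative entropy with respect to $\nu_u$ is therefore $o(\ell)$.

Marton's inequality [15] states that a law on $\{0,1\}^\ell$ with relative entropy $D$ with respect to a product measure can be coupled to that measure with at most $\sqrt{\ell D/2}$ expected disagreements. The left side of (16) is at most $\ell$, so convergence in probability suffices for it. It remains to prove that the second bracket in (16) is $o(\ell)$ in $\mathbb P_\ell$-probability.

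For $\beta\le\beta_L$ we have $b(u)=\beta$ and $h=\hat h$. This proves Theorem 2 in C-I.

### 4.2 The case $\beta>\beta_L$

Now $\rho_\beta<u=(1+\alpha)/2<\rho_{\rm MC}$. By (17) and Hoeffding's inequality for $\nu_u$, we have $\hat h_t(0)=A_t-u\ell+o(\ell)$ in $\mathbb P_\ell$-probability. Since $h_t(0)\le d_t(0)$, it suffices to prove, for each small $\varepsilon>0$, that

$$d_t(0)\le A_t-u\ell+O(\varepsilon\ell)\tag{18}$$

outside a negligible family. This statement does not involve the auxiliary processes.

By (10) with a fixed $w\in(u,w_u)$, the times $t>K\ell$ are negligible if $K$ is a large constant. From here on we take $w=w_u$, so that $m=r_L$, $\varphi=1$ and $v>0$.

*Step 1: the cheapest path to $(\ell,t)$ is straight.* On $E_t$ we have $d_t(\ell)\le A_t$. Let $(y,s)$, $s\ge1$, be a vertex of a cheapest path from $(0,0)$ to $(\ell,t)$, and let $k=d_s(y)$. Then $k+d(y,s;\ell,t)\le A_t$.

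For fixed $(t,s,y,k)$, independence, (5) and Lemma 3(a) give

$$\mathbb P\big(d_s(y)=k,\ k+d(y,s;\ell,t)\le A_t\big)\le\mathbb P(d_s(y)=k)\,\theta^{-k}\kappa^{-s}m^{\ell-y}\le r_L^\ell\,\psi_s(|y-vs|+|k-cs|).$$

There are only polynomially many quadruples, because $s,k\le t\le K\ell$ and $y\le\ell+t$. Outside a negligible family, every such vertex therefore satisfies

$$|y-vs|+|d_s(y)-cs|\le\varepsilon\ell.\tag{19}$$

At the endpoint, using $c=J(u)+uv$, this gives

$$t=\ell/v+O(\varepsilon\ell),\qquad A_t-u\ell\ge J(u)\,t-O(\varepsilon\ell).\tag{20}$$

*Step 2: the typical cost of moving towards the server.* Let $\sigma=J'(u)$, which is positive because $u<\rho_{\rm MC}$. We claim that there are $n$ and $z$ with

$$|z+\sigma n|\le\varepsilon n,\qquad \mathbb E\,W_n(z)\le(J(u)-u\sigma+\varepsilon)n.\tag{21}$$

Apply Lemma 4(a) to a pair $(u,w')$ with $w'$ close to $u$. As $w'\downarrow u$, the corresponding $\kappa,m,\theta$ tend to 1, and $(v,c)$ tends to $(-\sigma,J(u)-u\sigma)$. For any $\varepsilon'>0$ we thus find $n,z,k$ with

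$$|z+\sigma n|+|k-(J(u)-u\sigma)n|\le\varepsilon'n,\qquad \mathbb P(W_n(z)=k)\ge e^{-\varepsilon'n}.$$

A path uses exactly one edge between consecutive times. Changing all the variables $\xi_s(\cdot)$ of one time step therefore changes $W_n(z)$ by at most 1. The bounded differences inequality [16] gives $\mathbb P(W_n(z)\le\mathbb EW_n(z)-\lambda n)\le e^{-2\lambda^2n}$ for $\lambda>0$. Hence $\mathbb EW_n(z)\le k+n\sqrt{\varepsilon'/2}$, and (21) follows for small $\varepsilon'$.

*Step 3: a branch from the cheapest path to the server.* For $\ell/(2v)\le t\le K\ell$ put

$$s=\Big\lfloor\frac{\sigma t}{v+\sigma}\Big\rfloor,\qquad T=t-s,\qquad y_0=\lfloor\sigma T\rfloor .$$

Then $vs=\sigma T+O(1)$. Since $d_s$ has increments 0 or 1, (19) gives $d_s(y_0)\le cs+O(\varepsilon\ell)$.

Starting at $(y_0,s)$, concatenate $\lfloor(1-2\varepsilon/\sigma)T/n\rfloor$ cheapest paths of duration $n$ and displacement $z$, with $n,z$ from (21). Each starts at a site at least $\varepsilon T-1$, which exceeds $n$ for large $\ell$. Their costs are therefore independent copies of the bounded variable $W_n(z)$.

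Let $G_t$ be the event that their total cost exceeds $(J(u)-u\sigma+2\varepsilon)T$. Note that $J(u)-u\sigma\ge0$ by concavity. Hoeffding's inequality gives $\mathbb P(G_t)\le e^{-\delta\ell}$ for some $\delta>0$.

The event $G_t$ is increasing in $\xi$ and independent of the arrivals. For given arrivals, the event $\{d_t(\ell)\le A_t\}$ is decreasing in $\xi$. An increasing and a decreasing event of independent variables are negatively correlated [17]. With (10) we obtain

$$\mathbb P(E_t\cap G_t)\le\mathbb P(d_t(\ell)\le A_t)\,\mathbb P(G_t)\le r_L^\ell e^{-\delta\ell}.$$

There are at most $K\ell$ values of $t$, so $(G_t)$ is negligible.

Outside $G_t$, continue the concatenated path by vertical edges for the remaining $O(\varepsilon\ell)$ time steps. Since $d_t(x)$ is nondecreasing in $x$,

$$d_t(0)\le cs+(J(u)-u\sigma)T+O(\varepsilon\ell)=J(u)\,t+u(vs-\sigma T)+O(\varepsilon\ell)=J(u)\,t+O(\varepsilon\ell).$$

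Together with (20), this is (18). Theorem 2 is proved. ∎

## 5 Conclusion

For $0<p,\beta<1$ and $0<\alpha<\alpha_c$, we have determined the exponential decay of the stationary density profile of the backward EQP and the bulk structure of its long queues. No formula for the stationary state was needed. The update rule changes the phase structure inside the convergent phase. The server ceases to control the decay of the length on a curve that depends on $\alpha$, and beyond this curve a long queue has the density $(1+\alpha)/2$, independently of $p$ and $\beta$.

The proof suggests the following picture, which we state only as an interpretation. A long queue is produced by an antishock, as in the large deviations of the TASEP current [14]. It moves away from the server with speed $v$ and leaves the density $u$ between itself and the server. It keeps pace with the end of the queue when $g_2=0$, and by (14) this condition selects $u=(1+\alpha)/2$. In C-I the server cannot sustain such a low density, and the queue first builds up a backlog behind it.

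Our estimates hold on the exponential scale. The power-law prefactors, which are known for the continuous-time update [1], are not determined here. The profile of a queue conditioned on a large number of customers also remains open.

## References

[1] C. Arita, Queueing process with excluded-volume effect, Phys. Rev. E 80, 051119 (2009).

[2] D. Yanagisawa, A. Tomoeda, R. Jiang and K. Nishinari, JSIAM Lett. 2, 61 (2010).

[3] C. Arita and D. Yanagisawa, Exclusive queueing process with discrete time, J. Stat. Phys. 141, 829 (2010).

[4] C. Arita and A. Schadschneider, Dynamical analysis of the exclusive queueing process, Phys. Rev. E 83, 051128 (2011).

[5] C. Arita and A. Schadschneider, Density profiles of the exclusive queueing process, J. Stat. Mech. P12004 (2012), arXiv:1210.1482.

[6] C. Arita and A. Schadschneider, Critical behavior of the exclusive queueing process, EPL 104, 30004 (2013).

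[7] C. Arita and A. Schadschneider, Exclusive queueing processes and their application to traffic systems, arXiv:1409.4731.

[8] N. Rajewsky, L. Santen, A. Schadschneider and M. Schreckenberg, J. Stat. Phys. 92, 151 (1998).

[9] E. M. Rains, A mean identity for longest increasing subsequence problems, arXiv:math/0004082.

[10] E. Emrah, C. Janjigian and T. Seppäläinen, Right-tail moderate deviations in the exponential last-passage percolation, arXiv:2004.04285.

[11] T. Seppäläinen, Coupling the totally asymmetric simple exclusion process with a moving interface, Markov Process. Related Fields 4, 593 (1998).

[12] K. Johansson, Shape fluctuations and random matrices, Commun. Math. Phys. 209, 437 (2000).

[13] P. W. Glynn and W. Whitt, Logarithmic asymptotics for steady-state tail probabilities in a single-server queue, J. Appl. Probab. 31A, 131 (1994).

[14] T. Bodineau and B. Derrida, Current large deviations for asymmetric exclusion processes with open boundaries, J. Stat. Phys. 123, 277 (2006).

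[15] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32, 445 (1986).

[16] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press (1989), 148.

[17] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56, 13 (1960).
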